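# Removing the Logarithm from Noise Variance Optimization: Private Equilibria at the Optimal Noise Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-instance differential privacy (pDP) allows each record of a dataset to receive its own amount of noise. In the noise variance optimization (NVO) game of Ryu, Jang, and Yang, $n$ records choose Laplace scales and share a payoff: the number of protected records plus a utility term. Their main theorem states that every Nash equilibrium is $\epsilon$-pDP if all available scales are at least $1/\ln(1+(n-1)(e^\epsilon-1))$. We lower this floor to $25/(n(1-e^{-\epsilon}))$ with the same privacy payoff. For a histogram with $K\le n(1-e^{-\epsilon})/25$ bins, no floor is needed. We assume that the set of scales has no large gaps, and that the utility favors more noise while some record is unprotected. The second assumption is vacuous under the earlier floor. Without either assumption, the logarithmic floor is necessary. For small $\epsilon$, our floor is optimal up to an absolute constant, whatever the utility. We also give a utility under which every equilibrium is private and has KL divergence $O(\ln(1+K/(n\epsilon)))$ for $\epsilon\le1$, and we prove a matching lower bound.

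## I. Introduction

Differential privacy (DP) [2] limits the influence of one record on a released output, uniformly over all datasets. Per-instance DP [3] measures that influence for a given record in a given dataset. Ryu, Jang, and Yang [1] used pDP to release a noisy random sample from a dataset of $n$ values in $[0,1]$. In their NVO game, each record picks its Laplace scale from a set $\mathcal V$ with smallest element $b_{\min}$. Their Theorem 1 states that every Nash equilibrium (NE) gives $\epsilon$-pDP to all records if

$$b_{\min}\ \ge\ \frac1{\ln\big(1+(n-1)(e^\epsilon-1)\big)}.\tag{1}$$

To our knowledge, this is the best guarantee known for the game.

**Limitations of the known floor.** Condition (1) decays very slowly. With ten thousand records and $\epsilon=1$, each record must still use a scale above one tenth of the data range. In fact, (1) makes *every* strategy profile private (Proposition 1), so it draws no benefit from equilibrium.

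**In this paper,** we ask:

> ***How little noise can the players be allowed before some equilibrium exposes a record?***

**Challenges.** A player who adds noise moves mass away from its own value, and this can expose a neighbor who relied on that mass. It can also expose the player itself, whose heavier tails may dominate an empty region. An unprotected player may therefore have no helpful move. We consider all players together and show that only a few of them can be obstructed in these ways.

**Contributions.**

- We lower the floor from order $1/\ln(n\epsilon)$ to order $1/(n\epsilon)$ for $\epsilon\le1$. We remove it when $n\epsilon$ exceeds a constant multiple of the number of bins (Theorem 1).
- We show that the new order is optimal, and that both of our assumptions are needed to improve on (1) by any constant factor (Theorem 2).
- We give a utility payoff under which every NE is private and attains the optimal worst-case KL divergence, up to a constant (Theorems 3 and 4).

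## II. Related works

### A. Per-instance noise

The closest work is [1], which followed a reinforcement-learning approach to the same problem [4]. Accuracy is evaluated experimentally in [1], without a theoretical bound. Our Proposition 1 is an instance of the standard amplification-by-subsampling calculation [5].

### B. Private sampling

Raskhodnikova et al. [6] showed that, for $\epsilon\le1$, order $K/(\alpha\epsilon)$ records are necessary and sufficient to release one DP sample over $K$ symbols with total variation error $\alpha$. The samplers of [7], [8] mix the empirical distribution with the uniform one, and a related decomposition underlies the privacy blanket of [9]. The reserve of high-noise players in Theorem 3 borrows this idea. Those works analyze prescribed mechanisms, whereas we must control all equilibria of a game. Lower bounds for DP also do not apply directly to noise chosen for one fixed dataset.

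### C. Game theory

The NVO game is a potential game [10]. Li and Marden [11] study payoffs whose equilibria satisfy coupled constraints, and obtain them by adding state variables. No state is added here. Our accuracy proof sums unilateral deviations, as in the price-of-anarchy arguments of [12], [13]. The construction for Theorem 2(a) uses the weighting of points on a line from the theory of magnitude [14].

## III. Preliminary

**Laplace noise on a histogram.** Let $n,K\ge2$. The bins are $\mathcal K=\{x_1,\dots,x_K\}$, with $x_k=(k-\frac12)/K$ and diameter $\Delta=1-1/K$. The dataset is $d_1,\dots,d_n\in\mathcal K$, and $n_x$ is the number of records in bin $x$. A record $d$ with scale $b$ (called the variance in [1]) and rate $\lambda=1/b$ is released according to the truncated Laplace law

$$f_{d,\lambda}(x)=\frac{e^{-\lambda|x-d|}}{Z_d(\lambda)},\qquad Z_d(\lambda)=\sum_{z\in\mathcal K}e^{-\lambda|z-d|}.$$

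The scale $b=\infty$ gives the uniform law.

**Random sampling query.** For a profile $b=(b_1,\dots,b_n)$, write $f_i=f_{d_i,1/b_i}$ and $S=\sum_if_i$. Releasing a uniformly chosen record gives the law $Q=S/n$. Without record $i$, the law is $Q_{-i}=(S-f_i)/(n-1)$. As in [1], the other scales stay fixed when a record is deleted.

**Definition 1 ($\epsilon$-pDP [1], [3]).** Let $\epsilon>0$. Record $i$ is *protected* if $|\ln(Q(x)/Q_{-i}(x))|\le\epsilon$ for all $x$. A profile is *private* if all records are protected.

Throughout, we put

$$N=n(1-e^{-\epsilon}),\qquad \theta=1-\Big(1-\frac1n\Big)e^{-\epsilon},\qquad B=\min\{K,\,1/b_{\min}\}.$$

Note that $N<n\theta<N+1$. The inequality $Q\le e^\epsilon Q_{-i}$ rearranges to $f_i\le\theta S$. If $N\ge1$, then $Q_{-i}\le\frac n{n-1}Q\le e^\epsilon Q$ holds automatically. Hence, for $N\ge1$,

$$i\text{ is protected}\iff f_i(x)\le\theta S(x)\ \text{ for all }x.\tag{2}$$

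**Nash equilibrium.** An NE is a pure profile at which no player can strictly increase its payoff by changing only its own scale.

## IV. Noise variance optimization game

### A. Players, strategies, and payoffs

The players are the records. They choose scales from a finite set $\mathcal V\subset(0,\infty]$ with $b_{\min}<\infty$. Each receives $P_{\rm E}(b)+P_{\rm U}(b)$, where $P_{\rm E}$ counts the protected records and $P_{\rm U}\in[0,1]$ is a utility payoff.

The framework of [1] leaves the choice of utility open. Its running example is the *KL payoff* $1-U(b)/\ln K$, where

$$U(b)=\frac1n\sum_xn_x\ln\frac{n_x}{S(x)}$$

is the KL divergence between the data histogram and $Q$.

We first determine what can be guaranteed without using equilibrium.

**Proposition 1.** *Every profile on every dataset is private if and only if*
$$b_{\min}\ge\frac{\Delta}{\ln(1+n(e^\epsilon-1))}.$$

Condition (1) implies this condition, so Proposition 1 recovers the theorem of [1]. Three questions remain.

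- ***Q1:*** *Are equilibria private at much smaller scales?*
- ***Q2:*** *Where does such a guarantee stop?*
- ***Q3:*** *How accurate are the equilibria?*

### B. Guarantee of $\epsilon$-pDP (*Answer to Q1*)

Call a scale, or a player using it, *wide* if the scale is at least $1/2$, and *narrow* otherwise. A *step* replaces a narrow scale $v$ by some $v'\in\mathcal V$ with $1/v-1\le1/v'<1/v$.

**Definition 2.** The set $\mathcal V$ is *graded* if every narrow scale in it admits a step. The utility payoff is *cautious* if, at every non-private profile, raising one player's scale strictly increases $P_{\rm U}$.

For example, $\mathcal V_L=\{1,\frac12,\dots,\frac1L\}$ is graded. So is the interval $[b_{\min},\infty)$ assumed in the proof in [1]. Caution places no condition on how private profiles are ranked. Under (1), every utility payoff is cautious.

**Theorem 1.** *Let $\mathcal V$ be graded and $P_{\rm U}$ cautious. Suppose that*

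$$b_{\min}\ \ge\ \frac{25}{n(1-e^{-\epsilon})}\qquad\text{or}\qquad n(1-e^{-\epsilon})\ \ge\ 25K.\tag{3}$$

*Then, on every dataset, every NE satisfies $\epsilon$-pDP for all records.*

Call a narrow player *blocked* if one of its steps makes some protected record unprotected. The main ingredient is the following count, proved with Proposition 1 and Theorem 1 in Appendix A.

**Lemma 1.** *Let $N\ge1$ and $b_{\min}\le1/2$. At any profile, at most $25B/\theta$ players are blocked. At a non-private profile, at most $25B/\theta$ players are blocked or wide.*

Any utility can be made cautious without losing a private equilibrium. Rank the scales $0,\dots,|\mathcal V|-1$ in increasing order, and set

$$R(b)=\frac{\sum_j\operatorname{rank}(b_j)}{2n|\mathcal V|}<\frac12,\qquad
\widetilde P_{\rm U}(b)=\begin{cases}\frac12(1+P_{\rm U}(b)),&b\text{ private},\\ R(b),&\text{otherwise}.\end{cases}$$

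**Corollary 1.** *Let $\mathcal V$ be graded, let (3) hold, and let $P_{\rm U}$ be any utility payoff, such as the KL payoff. The equilibria under $\widetilde P_{\rm U}$ are exactly the private equilibria under $P_{\rm U}$.*

*Proof.* The payoff $\widetilde P_{\rm U}$ is cautious, so its equilibria are private. In both games, private profiles pay at least $n$ and the others pay at most $n$. Both games order the private profiles in the same way. ∎

**Remark 1 (Size of the improvement).** The table evaluates both floors, rounded up, at $\epsilon=1$, $K=101$, and the three dataset sizes used in [1].

| $n$ | Floor (1) | Floor (3) |
|---|---|---|
| 899 | 0.137 | 0.044 |
| 1,307 | 0.130 | 0.031 |
| 10,000 | 0.103 | none |

When $N$ is small, Proposition 1 may give the lower floor, and it can be used instead.

### C. Sharpness of the guarantee (*Answer to Q2*)

Each hypothesis of Theorem 1 is needed.

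**Theorem 2.**

*(a) Fix $\epsilon\le1/8$. For infinitely many $n$, every integer $L\ge8N$, and all sufficiently large $K$, some dataset has a non-private profile over $\mathcal V_L$ that is an NE for every utility payoff.*

*(b) Fix $\epsilon>0$ and $\gamma\in(0,1)$. For all sufficiently large $n$ and $K$, and every $\mathcal V$ with $b_{\min}\le(1-\gamma)/\ln n$, some dataset has a non-private NE under the KL payoff.*

*(c) If also $\epsilon<\ln2$ and $\mathcal V=\{b_{\min},\infty\}$, the conclusion of (b) holds for every utility payoff.*

By (a), the floor $25/N$ cannot be replaced by $1/\lceil8N\rceil$, however the utility is chosen. For fixed $\epsilon$, the right side of (1) is $(1+o(1))/\ln n$. Parts (b) and (c) thus show that (1) is asymptotically optimal if caution or gradedness is dropped. The proof is in Appendix B.

### D. Utility at equilibrium (*Answer to Q3*)

Let $h=1/Z_{x_1}(1/b_{\min})$, which is the largest mass a player can put on one bin. Let $H=Kh$ and $m=\lceil8H/\theta\rceil$. Writing $W(b)$ for the number of wide players, define

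$$F(b)=nU(b)+2\cdot\mathbf 1[W(b)=m],\qquad
P^\star_{\rm U}(b)=\begin{cases}R(b),&W(b)<m,\\[2pt] \dfrac12+\dfrac1{2(1+F(b))},&W(b)\ge m.\end{cases}$$

Under this payoff, the players first build a reserve of $m$ wide players and then reduce the KL divergence. The indicator rewards one spare member, so that no particular player is trapped in the reserve.

**Theorem 3.** *Let $\mathcal V$ be graded, $b_{\min}\le1/2$, and $N\ge50B$. Under $P_{\rm U}^\star$, on every dataset, every NE $b$ is private and satisfies*

$$U(b)\ \le\ \min_{b^*\in\mathcal V^n}U(b^*)+\frac{58B}{N}.$$

*The minimum includes the non-private profiles.*

**Theorem 4.** *Let $N\ge100$.*

*(a) With $\mathcal V=\mathcal V_{\lfloor N/50\rfloor}$ and utility $P_{\rm U}^\star$, every NE on every dataset is private and has $U\le210\ln(1+K/N)$.*

*(b) If $\epsilon\le1$ and $K\ge3$, there is a dataset on which every private profile, with any scales, has $U\ge\frac1{60}\ln(1+K/N)$.*

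Both theorems are proved in Appendix C.

**Remark 2 (An exponential gain in dataset size).** If all records share one bin, then $U\ge\ln(1/h)\ge\ln(1+e^{-1/(Kb_{\min})})$. Under (1), reaching $U\le0.1$ therefore requires $1+n(e^\epsilon-1)\ge9^K$. By Theorem 4, $N\ge2100K$ suffices for every dataset and every equilibrium.

## V. Algorithm for finding a private equilibrium

The best response dynamics of [1] can be used as they are, provided that a player moves only when the payoff strictly increases.

**Corollary 2.** *In the setting of Corollary 1 with $\widetilde P_{\rm U}$, or of Theorem 3, start from any profile and make strictly improving unilateral moves until none exists. The profile is private after at most $n^2|\mathcal V|$ moves and stays private. The process ends at a private NE.*

*Proof.* On non-private profiles the payoff is $P_{\rm E}+R$. For $P^\star_{\rm U}$, this follows from (6) below. This quantity takes at most $n^2|\mathcal V|$ values, all below $n$, while private profiles pay at least $n$. The common payoff increases at each move, and there are finitely many profiles. ∎

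We do not claim a polynomial bound on the remaining time to an exact NE.

## VI. Conclusion

With a graded action set and a cautious utility, the NVO game guarantees pDP at every equilibrium down to scales of order $1/(n(1-e^{-\epsilon}))$. For small $\epsilon$, no utility improves this order. One explicit utility also gives the optimal worst-case KL rate at every equilibrium.

As in [1], the guarantee concerns one sample drawn with a fixed profile. It does not cover publishing the scales or recomputing them after a deletion. The optimal constants, the optimal dependence on large $\epsilon$, and vector-valued data are left open.

## Appendix A. Proof of Theorem 1

### A. Notations and basic estimates

We write $\Lambda=1/b_{\min}$, and recall that $h=1/Z_{x_1}(\Lambda)$ and $H=Kh$. The *share* of player $i$ at $x$ is $f_i(x)/S(x)$.

**Lemma 2.** *Let $d,x\in\mathcal K$.*

*(i) For $0\le\lambda\le\Lambda$, we have $he^{-\Lambda\Delta}\le f_{d,\lambda}(x)\le h$. For $0\le\lambda\le2$, we have $f_{d,\lambda}(x)\ge1/(4K)$.*

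*(ii) We have*
$$\max\{1,(1/K+1/\Lambda)^{-1}\}\le H\le\min\{K,\Lambda/(1-e^{-\Lambda})\}.$$
*In particular, $H\le1+\Lambda$, and $H\le1.16B$ when $\Lambda\ge2$.*

*(iii) The function $\lambda Z_d(\lambda)$ is nondecreasing on $(0,\infty)$.*

*Proof.* (i) The $k$-th nearest bin to $d$ is no farther from $d$ than the $k$-th nearest bin to $x_1$ is from $x_1$. Thus $Z_d(\lambda)\ge Z_{x_1}(\lambda)\ge1/h$, which gives the upper bound.

For the lower bound, assume by symmetry that $x\ge d$. The triangle inequality gives $Z_d(\lambda)\le e^{\lambda(d-x_1)}Z_{x_1}(\lambda)$. Hence

$$f_{d,\lambda}(x)\ge\frac{e^{-\lambda\Delta}}{Z_{x_1}(\lambda)}=\Big(\sum_{k=0}^{K-1}e^{\lambda k/K}\Big)^{-1}.$$

The right side decreases in $\lambda$ and equals $he^{-\Lambda\Delta}$ at $\Lambda$. At $\lambda=2$, the sum is at most $K\int_0^1e^{2t}dt<4K$.

(ii) The sum $Z_{x_1}(\Lambda)=\sum_{k=0}^{K-1}e^{-\Lambda k/K}$ lies in $[1,K]$. By comparison with integrals, it also lies between $K(1-e^{-\Lambda})/\Lambda$ and $1+K/\Lambda$. Finally, $\Lambda/(1-e^{-\Lambda})\le1+\Lambda$ and $1/(1-e^{-2})<1.16$.

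(iii) Put $r=e^{-\lambda/K}$, and let $d$ have $a$ bins on its left and $a'$ on its right. Summing the geometric series gives

$$\lambda Z_d(\lambda)=\lambda\coth\Big(\frac\lambda{2K}\Big)\cdot\Big(1-\frac{r^{a+1}+r^{a'+1}}{1+r}\Big).$$

Both factors are positive and nondecreasing in $\lambda$. ∎

### B. Proof of Proposition 1

Put $M=1+n(e^\epsilon-1)\ge e^\epsilon$. We have

$$\frac Q{Q_{-i}}=1+\frac1n\Big(\frac{f_i}{Q_{-i}}-1\Big).$$

If $e^{\Lambda\Delta}\le M$, Lemma 2(i) gives $f_i/Q_{-i}\in[1/M,M]$. The displayed ratio is then at most $e^\epsilon$ and at least $1-(e^\epsilon-1)/M\ge e^{-\epsilon}$.

Conversely, suppose that $e^{\Lambda\Delta}>M$. Place record $i$ at $x_K$ and the others at $x_1$, all with scale $b_{\min}$. At $x_K$ we have $f_i/Q_{-i}=e^{\Lambda\Delta}$, so the ratio exceeds $e^\epsilon$. ∎

### C. Proof of Lemma 1

Consider a step of player $j$ from rate $\lambda>2$ to rate $\lambda'=\lambda-\delta$, where $0<\delta\le1$. Primes denote quantities after the step. Then

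$$\frac{f_j'(x)}{f_j(x)}=e^{\delta|x-d_j|}\,\frac{Z_{d_j}(\lambda)}{Z_{d_j}(\lambda')}\le e.\tag{4}$$

**Players who would expose themselves.** Suppose that $j$ loses its own protection. By (2) and (4), some bin $x$ satisfies

$$\theta<\frac{f'_j(x)}{f'_j(x)+S(x)-f_j(x)}\le\frac{ef_j(x)}{ef_j(x)+S(x)-f_j(x)}\le\frac{ef_j(x)}{S(x)}.$$

Every $\ln f_i$ is $\Lambda$-Lipschitz, and therefore so is $\ln S$. Lemma 2(iii) and (i) give

$$\sum_z\frac{f_j(z)}{S(z)}\ge\frac\theta eZ_x(2\Lambda)\ge\frac\theta{2e}Z_x(\Lambda)\ge\frac\theta{2eh}.$$

Summed over all $n$ players, the left side equals $K$. So at most $2eH/\theta$ players are of this kind.

**Players who would expose others.** Define the set of *thin* bins at the current profile by

$$T=\{x\in\mathcal K:S(x)\le2h/\theta\}.$$

Suppose that the step removes the protection of some $i\ne j$. Then some bin $x$ satisfies $\theta S'(x)<f_i(x)\le\theta S(x)$. It follows that $f'_j(x)<f_j(x)$. Moreover, $S(x)\le S'(x)+h<h/\theta+h$, so $x\in T$. By (4) and Lemma 2(iii),

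$$e^{\delta|x-d_j|}<\frac{Z_{d_j}(\lambda')}{Z_{d_j}(\lambda)}\le\frac1{1-\delta/\lambda}\le4^{\delta/\lambda}.$$

The last inequality uses $1-u\ge4^{-u}$ on $[0,\frac12]$. Thus $j$ has a thin bin $x$ with $e^{-\lambda|x-d_j|}\ge1/4$.

**Counting by projection.** Assume that $T\ne\emptyset$. For each $z\in\mathcal K$, let $\pi(z)$ be a nearest thin bin. For $j$ and $x$ as in the previous paragraph,

$$|\pi(z)-d_j|\le|\pi(z)-z|+|z-d_j|\le|x-z|+|z-d_j|\le|x-d_j|+2|z-d_j|.$$

Another use of Lemma 2(iii) gives

$$\sum_zf_j(\pi(z))\ge\frac14\cdot\frac{Z_{d_j}(2\lambda)}{Z_{d_j}(\lambda)}\ge\frac18.\tag{5}$$

For a wide player, the left side of (5) is at least $1/4$ by Lemma 2(i). On the other hand,

$$\sum_{j=1}^n\sum_zf_j(\pi(z))=\sum_zS(\pi(z))\le\frac{2H}\theta.$$

Hence at most $16H/\theta$ players are wide or would expose another record.

**Combining the counts.** If $T$ is empty, no step exposes another record. So in all cases, at most $(16+2e)H/\theta$ players are blocked.

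At a non-private profile, some $i$ and $x$ satisfy $\theta S(x)<f_i(x)\le h$. Then $T\neq\emptyset$, and the same count includes the wide players. Finally, $(16+2e)H\le1.16(16+2e)B<25B$. ∎

### D. Proof of the theorem

Condition (3) says that $25B\le N$.

If $\Lambda<2$, then $B=\Lambda$ and $e^\Lambda-1\le4\Lambda\le N\le n(e^\epsilon-1)$. Every profile is then private by Proposition 1.

If $\Lambda\ge2$, then $N\ge50$ and Lemma 1 applies. At a non-private profile, at most $25B/\theta\le N/\theta<n$ players are blocked or wide. Some player is therefore narrow and unblocked. Since $\mathcal V$ is graded, this player has a step. The step does not decrease $P_{\rm E}$, and it strictly increases the cautious payoff $P_{\rm U}$. The profile is not an NE. ∎

**Remark 3 (The continuous model).** This proof does not use the finiteness of $\mathcal V$. With $B=\Lambda$, it also covers the truncated densities on $[0,1]$ used in the appendix of [1]. Replace sums over bins by integrals, the total count $K$ by the length $1$, and $\Delta$ by $1$. Then $H=h=\Lambda/(1-e^{-\Lambda})$, the function $\lambda Z_d(\lambda)=2-e^{-\lambda d}-e^{-\lambda(1-d)}$ is increasing, and $T$ is closed. Take $\pi(z)$ to be the leftmost nearest point of $T$.

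## Appendix B. Proof of Theorem 2

In every part $n$ is large, so (2) applies.

### A. Proof of part (a)

We construct a profile in which two records are unprotected and the others are protected by a tiny margin. We work first with the densities of Remark 3.

**Parameters.** Let $A_0=1/(1-e^{-\epsilon})>8$. Choose $k\in\{\lceil A_0/2\rceil,\lceil A_0/2\rceil+1\}$ so that the fractional part of $(k+A_0)/2$ lies in $[0.4,0.9)$. Let $k'$ be its integer part. Then $5\le k<3A_0/4$ and $k'\ge k$.

For a large integer $s$, put $n=(s-2)k+2k'+2$. Given an integer $L\ge8N$, set

$$A=\frac1\theta+\frac1{L^2},\qquad r=\frac{A-k}{A+k},\qquad q=\frac{k+A}2-k'.$$

As $s\to\infty$, we have $A\to A_0$ uniformly in $L\ge 8N$. For large $s$, therefore, $A>8$, $e^{-2}<r<1$, and $e^{-0.95}<q<0.9$. Implied constants below depend only on $\epsilon$.

**The dataset.** Take $s$ equally spaced *sites* with spacing $\ln(1/r)/L$. Put $k'$ records on each end site and $k$ on every other site. Beyond each end site, at distance $\ln(1/q)/L$, put one *outer* record.

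Since $s\le n/k\le2N$, the total span is at most $2s/L\le1/2$. Place the configuration inside $[\frac14,\frac34]$, and let everyone play rate $L$. We measure densities in units of $L/2$. For $d\in[\frac14,\frac34]$ and $\lambda\in\{L-1,L\}$,

$$f_{d,\lambda}(x)=\frac\lambda Le^{-\lambda|x-d|}\big(1+O(e^{-L/4})\big).$$

**Exactly two records are unprotected.** Let $\sigma(x)=\sum_je^{-L|x-d_j|}$. Seen from any site, an end site and its outer record act as a weight $k'+q=k/(1-r)$ at that end. Continuing the sites indefinitely with weight $k$ would have the same effect. Thus $\sigma=k(1+r)/(1-r)=A$ at every site. At an outer record,

$$\sigma=1+q(A-q)=A-(1-q)(A-1-q)<A-0.6.$$

The triangle inequality gives $\sigma(x)\ge e^{-L|x-d_i|}\sigma(d_i)$. Hence

$$\min_x\frac{S(x)}{f_i(x)}=\sigma(d_i)+O(e^{-L/4}).$$

For large $s$, this is strictly above $1/\theta$ for records on sites, and strictly below $1/\theta$ for the two outer records.

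**Every deviation lowers the payoff.** Fix a player $j$, and let $x$ be its nearest site, so that $|x-d_j|\le0.95/L$. Put $\psi(\lambda)=f_{d_j,\lambda}(x)$. Then $\psi(L)>0.38$ and

$$\frac{\psi(L-1)}{\psi(L)}\le e^{-0.05/L}\big(1+O(e^{-L/4})\big)<1.$$

The function $\ln\psi$ is concave, because $\ln Z_{d_j}$ is convex. Thus $\psi(\lambda)\le\psi(L-1)$ for all $\lambda\le L-1$. For large $s$, every deviation of $j$ within $\mathcal V_L$ therefore lowers $S(x)$ by at least $1/(100L)$. Each other record $i$ at site $x$ then has

$$\frac{S'(x)}{f_i(x)}\le\frac1\theta+\frac1{L^2}-\frac1{100L}+O(e^{-L/4})<\frac1\theta.$$

At least $k-1\ge4$ records lose protection, and at most two gain it. No utility in $[0,1]$ compensates for this loss.

**Passing to bins.** Fix $s$ and $L$, and round each record to its nearest bin. As $K\to\infty$, the maximum share of each player converges to its continuous counterpart. This holds at our profile and at each of its finitely many unilateral deviations. All the comparisons with $\theta$ above are strict, so they persist for large $K$. ∎

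### B. Proof of part (b)

Put $n-1$ records at $x_1$ and one *outlier* at $x_K$, and let everyone play $b_{\min}$. Write $q=e^{-\Lambda\Delta}$. The hypothesis gives $n\le e^{(1-\gamma)\Lambda}$. By Lemma 2(ii), as $\min\{n,K\}\to\infty$,

$$H\to\infty,\qquad nHq\le(1+\Lambda)e^{-(\gamma-1/K)\Lambda}\to0,$$

uniformly over the allowed $\Lambda$. Also, $\theta\to1-e^{-\epsilon}\in(0,1)$.

**No deviation raises $P_{\rm E}$.** The records at $x_1$ have shares at most $1/(n-1)$, so they are protected.

Whatever scale the outlier chooses, it puts mass at least $1/K$ on $x_K$. The others together put at most $nhq=o(1/K)$ there. If another player deviates instead, the outlier puts mass $h$ on $x_K$, and the others put at most $1/K+nhq=o(h)$. In every case the outlier's share tends to $1$, so it is unprotected.

**No deviation lowers $U$.** A deviating player removes mass $u\ge0$ from its own end bin and adds mass $u'\ge0$ to the opposite end bin. With $r=e^{-\lambda/K}$, its masses on these bins are $p=1/\sum_kr^k$ and $t=1/\sum_kr^{-k}$, where $0\le k<K$. Differentiating gives

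$$-\frac{dt}{dp}=\frac{\sum_kk\,r^{K-1-k}}{\sum_kk\,r^{k-K+1}},$$

which is nondecreasing in $r$. So $u'$ is a convex function of $u\in[0,h-1/K]$. It vanishes at $0$ and is at most $1/K$ at the other endpoint. Hence $u'\le u/(H-1)$.

Once $nq\le1$, both $(n-1)/S(x_1)$ and $1/S(x_K)$ lie in $[\frac1{2h},\frac1h]$. By concavity of the logarithm, the deviation lowers $nU$ by at most $u'/h-u/(2h)$. This is nonpositive once $H\ge3$. The profile is a non-private NE. ∎

### C. Proof of part (c)

Use the same dataset, and let $x$ be a bin nearest to $1-\gamma/2$. For large $K$, the players using $b_{\min}$ together put on $x$ a mass of at most

$$h\big(ne^{-(1-3\gamma/4)\Lambda}+e^{-\gamma\Lambda/4}\big)\le2he^{-\gamma\Lambda/4}=o(1/K).$$

If one or two players use scale $\infty$, each of them has share at least $\frac12-o(1)$ at $x$. This exceeds $\theta$, because $\epsilon<\ln2$.

Now let the records at $x_1$ play $b_{\min}$, and let the outlier play a best response. As in part (b), $P_{\rm E}=n-1$. If a record at $x_1$ switches to $\infty$, it becomes unprotected. The outlier also stays unprotected: by part (b) if it plays $b_{\min}$, and by the previous paragraph if it plays $\infty$. So $P_{\rm E}$ falls by at least one, and the profile is an NE for any utility. ∎

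## Appendix C. Proofs of Theorems 3 and 4

### A. Proof of Theorem 3

By Lemma 2(ii), $1\le H/\theta\le1.16B/\theta<n/43$. Hence $m\le9H/\theta<n/4$. By Lemma 2(i) and (2),

$$W\ge m\ \Longrightarrow\ S(x)\ge\frac m{4K}\ge\frac{2h}\theta\ \text{ for all }x\ \Longrightarrow\ \text{the profile is private}.\tag{6}$$

On profiles with $W\ge m$, the payoff is therefore a strictly decreasing function of $F$. The set $\mathcal V$ contains a wide scale, since it is finite and graded. We will use $\ln(1+t)\ge t-t^2$ for $t\ge-\frac12$, and its consequence $-\ln(1-t)\le\frac32t$ on $[0,\frac12]$. Let $b$ be an NE.

**The reserve is filled.** Suppose that $W(b)<m$. Fewer than $n/4$ players are wide, and by Lemma 1 fewer than $n/2$ are blocked. A step by any remaining player does not decrease $P_{\rm E}$ and strictly increases $P^\star_{\rm U}$. This is impossible at an NE. Thus $W(b)\ge m$, the profile is private, and $\eta(x):=h/S(x)\le\frac12$.

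**The reserve has a spare member.** Suppose that $W(b)=m$. A narrow player $j$ who switches to a wide scale removes the term $2$ from $F$. It increases $nU$ by at most

$$-\sum_xn_x\ln\Big(1-\frac{f_j(x)}{S(x)}\Big)\le\frac32\sum_xn_x\frac{f_j(x)}{S(x)}.$$

At an NE, this must be at least $2$. Summing over the narrow players gives $2(n-m)\le\frac32n$, which contradicts $m<n/4$. So $W(b)\ge m+1$.

**Summing deviations.** Fix any $b^*\in\mathcal V^n$, with noise laws $f_j^*$ and sum $S^*$. Put $t_j=(f_j^*-f_j)/S\ge-\frac12$ and $\rho=S^*/S$. Every unilateral deviation keeps $W\ge m$, so the NE condition gives

$$\sum_xn_x\ln(1+t_j(x))\le2\cdot\mathbf 1[W(b_j^*,b_{-j})=m].$$

Let $C$ be the sum of the right sides over $j$. A term is nonzero only if $W(b)=m+1$, $b_j$ is wide, and $b_j^*$ is narrow. Thus $C\le2(m+1)$, and $C=0$ if all scales in $b^*$ are wide.

At each bin, $\sum_jt_j=\rho-1$ and

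$$\sum_jt_j^2\le\frac{\sum_j\big((f_j^*)^2+f_j^2\big)}{S^2}\le\eta(\rho+1).$$

Consequently,

$$\sum_xn_x\big[(1-\eta(x))\rho(x)-1-\eta(x)\big]\le C.\tag{7}$$

**Bounding the error term.** First take all scales in $b^*$ to be wide. Then (7) and $\eta\le\frac12$ give $\sum_xn_x\rho(x)\le3n$. Lemma 2(i) gives $\rho\ge n/(4KS)=n\eta/(4H)$. Hence

$$\sum_xn_x\eta(x)\le12H.$$

**Comparing with the optimum.** Now let $b^*$ be arbitrary. Since $y-1\ge\ln y$,

$$(1-\eta)\rho-1-\eta\ge\ln\rho+\ln(1-\eta)-\eta\ge\ln\rho-\tfrac52\eta.$$

Substituting into (7) gives

$$n\big(U(b)-U(b^*)\big)=\sum_xn_x\ln\rho(x)\le2(m+1)+30H\le\frac{16H}\theta+4+30H\le\frac{50H}\theta.$$

The theorem follows from $H\le1.16B$ and $n\theta>N$. ∎

### B. Proof of Theorem 4

**Upper bound.** Put $L=\lfloor N/50\rfloor$, so that $L\ge2$ and $L\ge N/75$. If everyone plays rate $L$, then

$$S(x)\ge\frac{n_x}{Z_x(L)}\ge\frac{n_x}{1+2K/L}.$$

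With $y=K/N$, Theorem 3 gives

$$U(b)\le\ln(1+150y)+58\min\{y,\tfrac1{50}\}\le210\ln(1+y).$$

Here we used $\ln(1+150y)\le150\ln(1+y)$ and $\min\{y,\frac1{50}\}\le\frac{51}{50}\ln(1+y)$.

**A lower bound for lightly occupied bins.** Under the hypotheses of (b), $\theta\le2/3$ and $n\theta\le1.01N$. Put $k=\max\{1,\lfloor1/(2\theta)\rfloor\}$. Then $k\theta\le2/3$ and $k\ge1/(4\theta)\ge n/(4.04N)$. Call an occupied bin *light* if it holds at most $k$ records.

Consider a dataset in which consecutive occupied bins are separated by $w\ge1$ empty bins, and fix a private profile. By (2), the records in a light bin $x$ contribute at most $\frac23S(x)$ to it. So at least $\frac13S(x)$ comes from records in other bins.

Let $j$ be a record outside the occupied bin $x$. It puts mass at least $f_j(x)$ on each of the $w$ empty bins adjoining $x$ on the side facing $d_j$. For fixed $j$, these blocks of empty bins are disjoint as $x$ varies. Hence

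$$\sum_{x\text{ empty}}S(x)\ge\frac w3\sum_{x\text{ light}}S(x).$$

Let $g(a,t)=a\ln(a/t)-a+t\ge0$, with $g(0,t)=t$. Since $\sum_xS(x)=n$, we have $nU=\sum_xg(n_x,S(x))$. Keeping only the light and empty bins gives

$$nU\ge\sum_{x\text{ light}}\Big[g\big(n_x,(1+\tfrac w3)S(x)\big)+n_x\ln(1+\tfrac w3)\Big]\ge\ln\Big(1+\frac w3\Big)\sum_{x\text{ light}}n_x.\tag{8}$$

**Choosing the dataset.** Let $s=\lceil n/k\rceil\le5N$.

If $K\ge2s$, place all records in $s$ light bins with $w=\lfloor K/s\rfloor-1$. We have $1+w/3\ge(1+w)^{1/3}$, and $\lfloor z\rfloor^2\ge1+z$ for $z\ge2$. So (8) gives

$$U\ge\frac16\ln\Big(1+\frac K{5N}\Big)\ge\frac1{30}\ln\Big(1+\frac KN\Big).$$

If $K<2s$, use the odd-numbered bins, so that $w=1$. Put $k$ records in each of the first $\ell=\lceil K/2\rceil-1$ of them, and the remaining records in the last one. This is possible because $\ell k\le(s-1)k<n$. Since $K\ge3$, we have $\ell\ge K/4$, and (8) gives

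$$U\ge\frac{\ell k}n\ln\frac43\ge\frac{K\ln(4/3)}{16.16\,N}\ge\frac1{60}\ln\Big(1+\frac KN\Big).\qquad∎$$
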